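\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}[theorem]{Note}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\snet}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\maj}{\mathrm{maj}}

\title{The Cost of Making a Social Network Equitable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Markakis showed that, by adding exponentially many nodes, a weighted social network with competing products can be turned into an equitable one with the same outcomes. We study how far this blow-up can be reduced in terms of the delay $h$, the number of extra diffusion steps allowed per adoption. For networks with $n$ nodes put $\mu=n^{1/h}$. We prove that $2^{\Omega(\mu)}$ nodes are needed in the worst case, already for two products, and that $n^{O(1)}2^{O(\mu\log^4\mu)}$ nodes per product always suffice. The constants do not depend on $h$.

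So at delay one, which is the delay of the original transformation, the worst-case blow-up is $2^{\Theta(n)}$. The least delay at which all networks admit a polynomial blow-up is $(1+o(1))\log n/\log\log n$.

We also show that $(1+o(1))\log n/\log\log n$ is the least depth at which monotone majority circuits of polynomial size compute all threshold functions with nonnegative weights. The earlier bounds on this depth were $\Omega(\sqrt{\log n})$ and $O(\log n)$.
\end{abstract}

\section{Introduction}

\subsection{Background}

In a threshold model of diffusion \cite{Gra78} an agent adopts a product once the influence of the neighbours who use it is large enough. Apt and Markakis \cite{AM} studied such a model with several competing products. They singled out the \emph{equitable} networks, in which all neighbours of a node have the same weight, and examined what is gained by allowing arbitrary weights.

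As far as the outcomes are concerned, nothing is gained. The first transformation in \cite[Section~7]{AM} turns any network into an equitable one with product independent thresholds and with the same final networks on the original nodes. It inserts a node for each minimal set of neighbours that can trigger an adoption. From $n$ nodes and a product set $P$ it produces up to $n+n2^n|P|$ nodes, which its authors point out as a drawback. One could instead encode weights by parallel edges, as in \cite{Zak19}, but the model excludes these.

The inserted nodes form a monotone circuit of unweighted threshold gates, so the closest earlier work lies in circuit complexity. If negations are allowed, a weighted threshold gate can be replaced by an unweighted circuit of depth two and polynomial size \cite{GHR92}. Goldmann and Karpinski \cite{GK98} asked about the monotone case. Hofmeister \cite{Hof92} proved a lower bound of $2^{\Omega(\sqrt n)}$ for depth two. Chen, Oliveira and Servedio \cite{COS17} proved a lower bound of the form $2^{n^{1/d}/2^{O(d)}}$ for depth $d$, with a nearly matching upper bound for each fixed $d$. Because of the factor $2^{O(d)}$, their lower bound excludes polynomial size only up to a depth of order $\sqrt{\log n}$. In the other direction, Beimel and Weinreb \cite{BW06} obtained polynomial size at depth $O(\log n)$.

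These results show that the blow-up can be traded for time, but they leave both ends of the trade-off open. For a transformation as fast as that of \cite{AM} they give only the lower bound $2^{\Omega(\sqrt n)}$. For a transformation of polynomial size they leave a quadratic gap in the time needed.

\subsection{Contributions}

We measure time by the \emph{delay} $h$, the number of steps the new nodes may take before an original node can make an adoption to which it is entitled. Let $\eq(n,h)$ be the number of nodes per product needed to simulate every $n$-node network by an equitable one with delay $h$. We prove that for all $n\ge2$ and $h\ge1$
\[
2^{\Omega(\mu)}\le \eq(n,h)\le n^{O(1)}\,2^{O(\mu\log^4\mu)},\qquad\mbox{where }\mu=n^{1/h},
\]
with absolute constants. In particular,
\begin{itemize}
\item at delay one the transformation of \cite{AM} is optimal up to the constant in the exponent,
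\item the least delay that permits polynomial size for all networks is $(1+o(1))\log n/\log\log n$.
\end{itemize}
The displayed bounds and the second item also hold for monotone majority circuits, with depth in place of delay. For polynomial size this improves the depth lower bound of \cite{COS17} and the depth upper bound of \cite{BW06}, and the new bounds agree in the leading constant.

Section~\ref{sec:lower} contains the lower bound. It allows the simulating network to use cycles, additional products, additional initial adopters and product dependent thresholds. The block construction and the induction on depth are adapted from \cite{COS17}, and Lemma~\ref{lem:step}(ii) is a form of their inductive step. We add two things. After each level we reduce the advantage of a circuit to a fixed constant, at constant cost, which removes the factor $2^{O(d)}$. Also, the absence of parallel edges lets us handle one further level with a gadget of constant size, which turns $n^{1/(h+1)}$ into $n^{1/h}$.

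Section~\ref{sec:circuits} contains the construction behind the upper bound. It uses the game of Karchmer and Wigderson \cite{KW90} and, like \cite{BW06}, works with the carries of an addition. The resulting search problem resembles the fork game of \cite{GS95}. The new idea is to search using only a coarse approximation of the carries. The search may then go wrong, but each failure yields a much better bound on the quantity being approximated, so failures are rare. Section~\ref{sec:small} converts the circuits into networks and derives the trade-off.

\section{Preliminaries}

We first recall the model of \cite{AM}. A \bfe{network} is a tuple $\snet=(G,P,p,\theta)$. Here $G$ is a directed graph without loops or parallel edges. The \bfe{neighbours} of a node $i$ are the nodes $j$ with an edge to $i$. They form the set $N(i)$, and their weights $w_{ji}\ge0$ add up to at most $1$. Node $i$ has a nonempty set of products $p(i)\subseteq P$ and a threshold $\theta(i,t)\in(0,1]$ for each $t\in p(i)$.

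Node $i$ has \bfe{adopted} $t$ if $p(i)=\{t\}$. It \bfe{can adopt} $t$ if $t\in p(i)$, $|p(i)|\ge2$, and either $N(i)=\emptyset$ or the neighbours that adopted $t$ have total weight at least $\theta(i,t)$. In a \bfe{reduction step} one or more nodes simultaneously adopt products that they can adopt. Only $p$ changes, so we identify a network with this function. A network is \bfe{reachable} if it results from the initial one by zero or more steps, and \bfe{final} if moreover no further step is possible.

A network is \bfe{equitable} if $w_{ji}=1/|N(i)|$ for all edges. Its thresholds are \bfe{product independent} if $\theta(i,t)$ does not depend on $t$.

\begin{definition}
Let $\snet'$ be a network that contains the nodes of $\snet$, with the same product sets. Call these nodes \bfe{old} and the others \bfe{new}. Assume that the old nodes without neighbours in $\snet$ have none in $\snet'$. The \bfe{restriction} of a network reachable from $\snet'$ is obtained by forgetting the new nodes, and is viewed as a network on the graph of $\snet$.
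\begin{itemize}
\item $\snet'$ is a \bfe{simulation} of $\snet$ if the restrictions of its final networks are exactly the final networks of $\snet$.
\item The simulation has \bfe{delay} $h$ if the following holds for each network $q'$ reachable from $\snet'$. If an old node $i$ can adopt $t$ in the restriction of $q'$, then at most $h$ steps, involving only new nodes, lead from $q'$ to a network in which $i$ can adopt $t$.
\item $\eq(n,h)$ is the least integer $s$ such that every network with at most $n$ nodes, and with any product set $P$, has an equitable simulation with delay $h$, product independent thresholds and at most $s|P|$ nodes.
\end{itemize}
\end{definition}

The first item is the property established in \cite{AM} for the transformations given there.

\begin{example}
Let $i$ have neighbours $1,2,3$ with weights $\frac12,\frac14,\frac14$ and threshold $\frac12$, and let there be no other edges. All four nodes have the product set $\{t_1,t_2\}$. For $k=1,2$ add a node with neighbours $2$ and $3$, threshold $1$ and product set $\{t_k,t_0\}$, where $t_0$ is a fresh product. Let the neighbours of $i$ now be node $1$ and the two new nodes, and let its threshold be $\frac13$. With equal weights this is a simulation with delay $1$.
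\end{example}

We write $[E]$ for the truth value, $0$ or $1$, of a condition $E$, and $\log$ for the binary logarithm. A \bfe{threshold function} is a function $f(x)=[w\cdot x\ge\theta]$ on $\{0,1\}^n$ with nonnegative real weights $w_i$.

By a \bfe{circuit} we mean a monotone majority circuit as in \cite{COS17}. Its inputs are variables and constants, and parallel wires are allowed. Each gate has an integer threshold $k$ and outputs $1$ iff at least $k$ of its incoming wires carry $1$. AND and OR gates are special cases. The \bfe{size} is the number of wires and the \bfe{depth} is the largest number of gates on a path. Let $\maj(n,h)$ be the least $s$ such that every threshold function of $n$ variables has a circuit of depth at most $h$ and size at most $s$.

\section{Networks without small simulations}
\label{sec:lower}

We begin with the lower bound. It applies even to the number of neighbours of a single node.

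\begin{theorem}\label{thm:lower}
Let $h\ge1$ and $m\ge8$ be integers.
\begin{enumerate}[(i)]
\item There is a network with two products and at most $34(16m)^h$ nodes such that each of its equitable simulations with delay $h$ has a node with more than $e^{m/8-1}$ neighbours.
\item There is a threshold function of at most $34(16m)^h$ variables such that each circuit of depth at most $h$ for it has a gate with more than $e^{m/8-1}$ incoming wires.
\end{enumerate}
\end{theorem}

The proof needs some notions and two lemmas. Fix an integer $\Delta\ge1$. Let $\F_1$ consist of the functions $[\sum_{j\in A}x_j\ge k]$, where $A$ is a set of variables and $k$ is an integer. Let $\F_{d+1}$ consist of the functions $[g_1+\dots+g_r\ge k]$, where $r\le\Delta$ and $g_1,\dots,g_r\in\F_d$ need not be distinct. All these functions are monotone, and $\F_d\subseteq\F_{d+1}$. Each class contains the variables and the constants, and is closed under substituting constants for variables.

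\begin{definition}
A \bfe{gadget} $\Gamma$ consists of a finite set of variables with positive weights $w$ of total $W$, and two random assignments $X^+,X^-$ that always satisfy
\[
w\cdot X^+=W/2+1,\qquad w\cdot X^-=W/2-1 .
\]
The \bfe{advantage} on $\Gamma$ of a Boolean function $g$ of these variables is $\mathbb E\,g(X^+)-\mathbb E\,g(X^-)$.
\end{definition}

The threshold function $[w\cdot x\ge W/2]$ has advantage $1$. The simplest gadget, $\Gamma_0$, has one variable of weight $2$, with $X^+=1$ and $X^-=0$.

From a gadget $\Gamma$ and an integer $m\ge1$ we build a gadget $\Gamma[m]$. It has $m$ blocks, each consisting of a copy of the variables of $\Gamma$ and one extra variable of weight $2$. Put $M=W/2+1$, so that a block has total weight $2M$. The assignments $(X^+,0)$ and $(X^-,1)$ to a block both have weight $M$. A \bfe{tie} is a random assignment drawn from one of these two distributions, chosen by a fair coin. The assignments $(X^+,1)$ and $(X^-,0)$ have weights $M+2$ and $M-2$.

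Now multiply the weights in block $j$ by $c_j$, where $c_m,\dots,c_1$ are determined by
\begin{equation}\label{eq:scale}
2c_j-M\sum_{i>j}c_i=1 .
\end{equation}
Draw independently a uniform $T\in\{1,\dots,m\}$, ties $Z_1,\dots,Z_m$, and $X^+,X^-$. The two random assignments of $\Gamma[m]$ are
\begin{align*}
Y^+&=(Z_1,\dots,Z_{T-1},(X^+,1),\mathbf 0),\\
Y^-&=(Z_1,\dots,Z_{T-1},(X^-,0),\mathbf 1),
\end{align*}
where $\mathbf 0$ and $\mathbf 1$ fill all remaining blocks with zeros and ones, respectively. By (\ref{eq:scale}) their weights differ from half the total weight by $+1$ and $-1$. So $\Gamma[m]$ is a gadget.

\begin{lemma}\label{lem:base}
Every function in $\F_1$ has advantage at most $\frac18$ on $\Gamma_0[16]$.
\end{lemma}

\begin{proof}
Let $g=[\sum_{j\in A}x_j\ge k]$, and let $a_j\le2$ be the number of variables of $A$ in block $j$. Within $A$, the number of ones in $Y^+$ minus the number of ones in $Y^-$ is $a_T-\sum_{j>T}a_j$. This can be positive only if $T$ is one of the last two blocks that meet $A$. Hence $g(Y^+)>g(Y^-)$ has probability at most $2/16$.
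\end{proof}

\begin{lemma}\label{lem:step}
Suppose that every function in $\F_d$ has advantage at most $\varepsilon$ on $\Gamma$. Then on $\Gamma[m]$
\begin{enumerate}[(i)]
\item every function in $\F_d$ has advantage at most $2/m$, provided that $\varepsilon\le\frac12$,
\item every function in $\F_{d+1}$ has advantage at most $2\varepsilon+2(1+\ln\Delta)/m$.
\end{enumerate}
\end{lemma}

Informally, part (ii) gains a level but doubles the advantage, and part (i) repairs the loss.

\begin{proof}
Call $g\in\F_d$ \bfe{open at $j$}, where $1\le j\le m+1$, if
\[
g(Z_1,\dots,Z_{j-1},\mathbf 0)=0\quad\mbox{and}\quad g(Z_1,\dots,Z_{j-1},\mathbf 1)=1 .
\]
If $g$ is not open at $j$, then by monotonicity it is constant on all assignments that begin with $Z_1,\dots,Z_{j-1}$. In particular it is not open at any later index.

Condition on $T=j$ and on $\zeta=(Z_1,\dots,Z_{j-1})$. If $g$ is not open at $j$, then $g(Y^+)=g(Y^-)$. If it is open at $j$, let $\delta(g)$ be the conditional probability that it is not open at $j+1$. We claim that under this conditioning
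\begin{equation}\label{eq:key}
\Pr[g(Y^+)=1]+\Pr[g(Y^-)=0]\le2\varepsilon+2\delta(g).
\end{equation}
To see this, define two functions of block $j$ by $g^0(z)=g(\zeta,z,\mathbf 0)$ and $g^1(z)=g(\zeta,z,\mathbf 1)$. Since $g^0\le g^1$,
\[
\delta(g)=\Pr[g^0(Z_j)=1]+\Pr[g^1(Z_j)=0].
\]
The functions $g^0(\cdot,1)$ and $g^1(\cdot,0)$ belong to $\F_d$. So the hypothesis and the definition of a tie give
\begin{align*}
\Pr[g^0(X^+,1)=1]&\le\varepsilon+\Pr[g^0(X^-,1)=1]\le\varepsilon+2\Pr[g^0(Z_j)=1],\\
\Pr[g^1(X^-,0)=0]&\le\varepsilon+\Pr[g^1(X^+,0)=0]\le\varepsilon+2\Pr[g^1(Z_j)=0].
\end{align*}
Adding these inequalities proves (\ref{eq:key}).

\medskip\noindent
$(i)$ If $g$ is open at $j$, then by (\ref{eq:key}) the conditional expectation of $g(Y^+)-g(Y^-)$ is at most $2\varepsilon+2\delta(g)-1\le2\delta(g)$. Otherwise it is $0$. Since $T$ is independent of the ties, the advantage of $g$ is at most
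\[
\frac2m\sum_{j=1}^m\Pr[\mbox{$g$ is open at $j$ but not at $j+1$}].
\]
The events in this sum are disjoint, so the advantage is at most $2/m$.

\medskip\noindent
$(ii)$ Let $g=[g_1+\dots+g_r\ge k]$ with $r\le\Delta$ and all $g_i\in\F_d$. Let $L_j$ be the number of indices $i$ such that $g_i$ is open at $j$. Then $\Delta\ge L_1\ge\dots\ge L_{m+1}$. Condition as before. The event $g(Y^+)>g(Y^-)$ implies that $L_j\ge1$ and
\[
\sum_{i:\ g_i\text{ open at }j}\bigl(g_i(Y^+)+1-g_i(Y^-)\bigr)>L_j .
\]
The terms are nonnegative. By (\ref{eq:key}) the conditional expectation of the sum is at most $2\varepsilon L_j+2\,\mathbb E[L_j-L_{j+1}\mid\zeta]$. Applying Markov's inequality and removing the conditioning, we obtain
\[
\Pr[g(Y^+)>g(Y^-)]\le2\varepsilon+\frac2m\,\mathbb E\sum_{j\le m:\ L_j\ge1}\frac{L_j-L_{j+1}}{L_j}.
\]
The $j$th term is at most $\sum_{L_{j+1}<i\le L_j}1/i$. So the last sum is at most $\sum_{i=1}^{\Delta}1/i\le1+\ln\Delta$.
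\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Delta=\lfloor e^{m/8-1}\rfloor$, so that $2(1+\ln\Delta)/m\le\frac14$. Define
\[
\Gamma_1=\Gamma_0[16],\qquad\Gamma_{d+1}=(\Gamma_d[m])[16]\quad(d\ge1).
\]
We claim that every function in $\F_d$ has advantage at most $\frac18$ on $\Gamma_d$. For $d=1$ this is Lemma~\ref{lem:base}. If it holds for $d$, then by Lemma~\ref{lem:step}(ii) the functions in $\F_{d+1}$ have advantage at most $\frac12$ on $\Gamma_d[m]$. By Lemma~\ref{lem:step}(i) they have advantage at most $\frac18$ on $\Gamma_{d+1}$.

The number $n_d$ of variables of $\Gamma_d$ satisfies $n_1=32$ and
\[
n_{d+1}+2=16\bigl(m(n_d+1)+1\bigr)+2\le16m(n_d+2).
\]
Hence $n_{h+1}+2\le34(16m)^h$. Let $f=[w\cdot x\ge W/2]$ be the threshold function of $\Gamma_{h+1}$. It has advantage $1$, so $f\notin\F_{h+1}$.

\medskip\noindent
$(i)$ The network $\snet$ has a node without neighbours for each variable $x_j$. We call these nodes sources. There is one further node $v_0$, with an edge of weight $w_j/W$ from each source $j$. All product sets equal $\{t_1,t_2\}$ and all thresholds equal $\frac12$.

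Suppose that $\snet'$ is an equitable simulation with delay $h$ in which each node has at most $\Delta$ neighbours. We use primes for its components. Given an assignment $x$, let each source $j$ adopt $t_1$ if $x_j=1$ and $t_2$ otherwise. This is one reduction step of $\snet'$. Call its result $q'_x$. From $q'_x$ proceed in rounds, in each of which all nodes that can adopt $t_1$ do so. Let $R_\tau(x)$ be the set of nodes that have adopted $t_1$ after $\tau$ rounds. By induction, it contains the adopters of $t_1$ after any sequence of at most $\tau$ steps from $q'_x$.

If $f(x)=1$, then $v_0$ can adopt $t_1$ in the restriction of $q'_x$. The delay condition then gives $v_0\in R_{h+1}(x)$. Conversely, suppose that $v_0\in R_{h+1}(x)$, and continue the reductions until a final network is reached. Its restriction is a final network of $\snet$ in which the sources chose according to $x$ and $v_0$ adopted $t_1$. So $f(x)=1$.

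Put $g_{v,\tau}(x)=[v\in R_\tau(x)]$. We have shown that $f=g_{v_0,h+1}$. If $v$ is a source, then $g_{v,\tau}$ is its variable. If $v$ is not a source and $\tau=0$, $|p'(v)|=1$ or $t_1\notin p'(v)$, then $g_{v,\tau}$ is a constant. In all other cases, since $\snet'$ is equitable and the sets $R_\tau(x)$ grow with $\tau$,
\[
g_{v,\tau}=\Bigl[\,\sum_{u\in N'(v)}g_{u,\tau-1}\ge\bigl\lceil\theta'(v,t_1)\,|N'(v)|\bigr\rceil\Bigr].
\]
For $\tau=1$ the summands are constants and distinct variables, because there are no parallel edges. So $g_{v,1}\in\F_1$, and by induction $g_{v,\tau}\in\F_\tau$ for all $\tau\ge1$. This contradicts $f\notin\F_{h+1}$.

\medskip\noindent
$(ii)$ Variables and constants lie in $\F_1$. So a circuit of depth at most $h$ with at most $\Delta$ wires entering each gate computes a function in $\F_{h+1}$, and hence does not compute $f$.
\end{proof}

\begin{note}
Part (i) remains true if the delay condition is replaced by the structural condition that no path of $\snet'$ has more than $h$ consecutive new nodes. Indeed, let $f(x)=1$. In some final network of $\snet'$ the sources choose according to $x$ and $v_0$ adopts $t_1$. Induction along the reductions leading to it shows that $v_0\in R_\tau(x)$ for some $\tau$, which we take minimal. A node that adopts in a round $\tau'\ge2$ has a neighbour that adopted in round $\tau'-1$. Going back from $v_0$ we find a path of $\tau-1$ new nodes, so $\tau\le h+1$. The delay condition was used for nothing else.
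\end{note}

\section{Shallow circuits}
\label{sec:circuits}

We now turn to the upper bound, which rests on the following result.

\begin{theorem}\label{thm:circuit}
Let $n,a,K\ge2$ and $\nu\ge1$ be integers. Every threshold function of $n$ variables has a circuit of size $n^{O(1)}K^{O(a\nu)}$ and depth at most
\[
3+(\nu+2)\Bigl(1+\frac{\log n}{\nu\log a}+\frac{3\log n}{\log K}\Bigr).
\]
The implied constants are absolute.
\end{theorem}

Fix such a function $f$, which we may assume nonconstant. Throughout, $x$ ranges over $f^{-1}(1)$ and $y$ over $f^{-1}(0)$.

We use the classical fact \cite{Mur71} that $w_1,\dots,w_n$ and $\theta$ can be taken to be integers in $[0,(n+1)!]$, with $\theta\ge1$. To see it, take a vertex of the nonempty polyhedron of all $(w,\theta)\ge0$ with $w\cdot x\ge\theta$ and $w\cdot y\le\theta-1$ for all $x$ and $y$, and clear the denominator given by Cramer's rule.

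A \bfe{rectangle} is a nonempty set $X\times Y\subseteq f^{-1}(1)\times f^{-1}(0)$. A circuit \bfe{separates} it if it outputs $1$ on $X$ and $0$ on $Y$. We first identify rectangles that a single gate separates.

\begin{lemma}\label{lem:gaps}
There are integers $\alpha_j(x)$ and $\beta_j(y)$, $0\le j\le n$, of absolute value at most $2n^2$, whose \bfe{gaps} $\gamma_j=\alpha_j(x)-\beta_j(y)$ have the following properties.
\begin{enumerate}[(i)]
\item For every pair $(x,y)$ we have $\gamma_0=0$ and $\gamma_{n-1}+1=\gamma_n\le n^3$.
\item A rectangle is separated by one gate with at most $4n^4$ wires if it has
\begin{itemize}
\item a \bfe{rise}, that is, an index $j$ with $\gamma_{j-1}=0<\gamma_j$ for all its pairs, or
\item a \bfe{descent}, that is, indices $i<j$ with $\gamma_i>\gamma_j$ for all its pairs.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=4n^2$ and $u_j=b^{n-j}$. Define
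\begin{align*}
A_j(x)&=\sum_k\lfloor w_k/u_j\rfloor x_k-\lfloor(w\cdot x-\theta)/u_j\rfloor-\lfloor\theta/u_j\rfloor,\\
B_j(y)&=\sum_k\lfloor w_k/u_j\rfloor y_k+\lfloor(\theta-1-w\cdot y)/u_j\rfloor-\lfloor\theta/u_j\rfloor,
\end{align*}
and $e_j=A_j(x)-B_j(y)$. Without rounding, the two expressions would equal $0$ and $-1/u_j$. Hence $-n<A_j\le1$ and $-n-1\le B_j\le0$, so $|e_j|\le2n$. Since $u_0>n(n+1)!$, we have $A_0=B_0=0$. Since $u_n=1$, we have $A_n=0$ and $B_n=-1$.

Put $\alpha_j=A_0+\dots+A_j$ and $\beta_j=B_0+\dots+B_j$. The bound on the absolute values and part (i) follow. Moreover, any two gaps of a pair differ by at most $2n^2$, which is less than $b$.

For $1\le j\le n$ consider the linear form
\[
D_j(z)=\sum_k\bigl(\lfloor w_k/u_j\rfloor-b\lfloor w_k/u_{j-1}\rfloor\bigr)z_k .
\]
For an integer $s\ge0$ the number $\lfloor s/u_j\rfloor-b\lfloor s/u_{j-1}\rfloor$ is a digit of $s$ in base $b$. So the coefficients of $D_j$ are integers in $[0,b)$. Further, $e_j-be_{j-1}$ equals $D_j(x)-D_j(y)$ minus a digit of $w\cdot x-\theta$ and minus a digit of $\theta-1-w\cdot y$. Thus
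\begin{equation}\label{eq:digit}
D_j(x)-D_j(y)\ge e_j-be_{j-1}.
\end{equation}

In the case of a rise take $H=D_1+\dots+D_j$. Summing (\ref{eq:digit}) gives $H(x)-H(y)\ge\gamma_j-b\gamma_{j-1}>0$.

In the case of a descent we may assume that $j<n$. Indeed, if $\gamma_i>\gamma_n$, then also $\gamma_i>\gamma_{n-1}$, and so $i<n-1$. Take $H=D_{i+2}+\dots+D_{j+1}$. Summing (\ref{eq:digit}) gives
\[
H(x)-H(y)\ge(\gamma_{j+1}-\gamma_{i+1})+b(\gamma_i-\gamma_j)\ge b-2n^2>0 .
\]

In both cases $H(x)>H(y)$ on the whole rectangle $X\times Y$. So the gate $[H(z)\ge\min_{x\in X}H(x)]$ separates it. The coefficients of $H$ add up to at most $n^2b=4n^4$.
\end{proof}

It remains to find a rise or a descent. We describe the search as a protocol between Alice, who holds $x$, and Bob, who holds $y$, and convert it into a circuit as in \cite{KW90}. A message of Alice splits the current rectangle by partitioning $X$, and the OR of circuits separating the parts separates the whole. A message of Bob partitions $Y$, and there we use AND. So a protocol with $k$ messages of fixed lengths and $L$ bits in total yields a tree of gates of depth $k$ with at most $k2^L$ wires. At each leaf we need a circuit separating the rectangle of the corresponding transcript.

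\begin{definition}
A \bfe{state} consists of indices $0\le l<r\le n$ and values of $\alpha_l,\alpha_r,\beta_l,\beta_r$, attained by some pair $(x,y)$, such that $\gamma_l=0<\gamma_r$. Its rectangle consists of all pairs with these values. Its \bfe{rank} is
\[
\Bigl\lceil\frac{\log(r-l)}{\nu\log a}\Bigr\rceil+\Bigl\lfloor\frac{\log\gamma_r}{\log K}\Bigr\rfloor .
\]
\end{definition}

There are $n^{O(1)}$ states. The rank drops when either the interval or the gap at its right end becomes much smaller.

\begin{lemma}\label{lem:phase}
On the rectangle of a state with $r-l\ge2$ there is a protocol with $\nu+2$ messages and $O(a\nu\log K+\log n)$ bits such that the rectangle of each transcript either has a descent or lies in the rectangle of a state of smaller rank.
\end{lemma}

\begin{proof}
Put $\rho=\lceil\gamma_r/K\rceil$. Alice gives an index $j$ the \bfe{colour} $\lfloor\alpha_j/\rho\rfloor\bmod(K+1)$, and Bob gives it the colour $\lfloor\beta_j/\rho\rfloor\bmod(K+1)$. Say that $j$ \bfe{agrees} if the two colours are equal. An index with gap $0$ agrees. If $0\le\gamma_j\le\gamma_r$, then $\lfloor\alpha_j/\rho\rfloor-\lfloor\beta_j/\rho\rfloor$ lies between $0$ and $K$. So such a $j$ agrees only if this difference is $0$. Consequently,
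\begin{equation}\label{eq:agree}
\mbox{if $0\le\gamma_j\le\gamma_r$ and $j$ agrees, then }\gamma_j\le\rho-1<\gamma_r/K .
\end{equation}
In particular $l$ agrees and $r$ does not.

The players maintain an interval, initially $[l,r]$, whose left end agrees and whose right end does not. They refine it $\nu$ times. To refine $[i,j]$, one player sends the colours of the points $i+\lceil k(j-i)/a\rceil$ for $k=0,\dots,a$. The other player selects the first two consecutive points of which the left one agrees and the right one does not. This player announces the selection and, in the same message, sends the colours for the next refinement.

After $\nu$ messages one player knows the last interval $[l',r']$. It satisfies
\[
1\le r'-l'\le\lceil(r-l)/a^\nu\rceil .
\]
This player announces it together with his or her values at $l'$ and $r'$, and the other player replies with the remaining two values. In total we use $\nu+2$ messages and $O(a\nu\log K+\log n)$ bits. The transcript determines $\alpha_{l'},\alpha_{r'},\beta_{l'},\beta_{r'}$.

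If the inequalities $0=\gamma_l\le\gamma_{l'}\le\gamma_{r'}\le\gamma_r$ do not all hold, we have a descent. So assume that they hold.

\medskip\noindent
\emph{Case 1.} $\gamma_{l'}=0$.

Since $r'$ does not agree, $\gamma_{r'}>0$. So $l'$ and $r'$ define a state. The first term of the rank was at least $1$, and has dropped by at least $1$. The second has not increased.

\medskip\noindent
\emph{Case 2.} $\gamma_{l'}>0$.

Then $l<l'$, and these two indices define a state. Since $l'$ agrees, (\ref{eq:agree}) gives $\gamma_{l'}<\gamma_r/K$. The second term of the rank has dropped by at least $1$, and the first has not increased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
We build one gate for each state, separating its rectangle, in order of increasing rank. If $r=l+1$, the rectangle has a rise and Lemma~\ref{lem:gaps} supplies the gate. This covers all states of rank $0$. Otherwise we take the tree of the protocol of Lemma~\ref{lem:phase}. At each leaf we use either a gate from Lemma~\ref{lem:gaps} or the gate already built for a state of smaller rank.

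By induction, the gate of a state of rank $R$ has depth at most $1+(\nu+2)R$. The gates of the states are shared, so each of the $n^{O(1)}$ states contributes only $n^{O(1)}K^{O(a\nu)}$ wires.

To separate $f^{-1}(1)\times f^{-1}(0)$, the players first exchange $\alpha_n$ and $\beta_n$, using two messages. If $\gamma_n\le0$, then $\gamma_{n-1}<\gamma_0$, which is a descent. Otherwise they are in a state with $l=0$ and $r=n$. Its rank is at most $1+\log n/(\nu\log a)+3\log n/\log K$.
\end{proof}

\section{Small simulations}
\label{sec:small}

We can now establish the trade-off.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that for all $n\ge2$ and $h\ge1$ both $\eq(n,h)$ and $\maj(n,h)$ lie between
\[
2^{c\mu}\quad\mbox{and}\quad n^C\,2^{C\mu\log^4\mu},\qquad\mbox{where }\mu=n^{1/h}.
\]
\end{theorem}

We need two more lemmas. For small depths the first one uses the following result \cite[Theorem~2]{COS17}. For all $k,d,L\ge2$, the function that tests whether $k$ numbers, each given by $L$ bits, have sum at least $2^L$ has a circuit of depth $d$ and size at most $2^{6(L^{1/d}\log k+\log L)}$.

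\begin{lemma}\label{lem:maj}
$\maj(n,h)\le n^{O(1)}2^{O(\mu\log^4\mu)}$, with absolute constants.
\end{lemma}

\begin{proof}
Put $\lambda=\log\mu$, so that $\log n=h\lambda$. Consider a nonconstant threshold function, with integer weights as in Section~\ref{sec:circuits}.

\medskip\noindent
\emph{Case 1.} $\lambda\ge16$ and $h\ge\lambda^2$.

Apply Theorem~\ref{thm:circuit} with $a=\lceil2^{16}\mu\rceil$, $\nu=\lceil\lambda\rceil$ and $K=2^{\lceil\lambda^3\rceil}$. The size is $n^{O(1)}2^{O(\mu\lambda^4)}$. The depth is at most
\[
(\lambda+6)+h\,\frac{\lambda+2}{\lambda+16}+\frac{3h(\lambda+3)}{\lambda^2}
\le\frac{2h}\lambda+\Bigl(h-\frac{7h}\lambda\Bigr)+\frac{5h}\lambda=h .
\]

\noindent
\emph{Case 2.} $\lambda\ge16$ and $h<\lambda^2$.

If $h=1$, one gate with at most $n(n+1)!=2^{O(\mu\lambda)}$ wires suffices. Otherwise choose $L=O(n\log n)$ with $2^L>(n+1)!$. Apply the quoted result, with $d=h$, to the $n+1$ numbers $w_1x_1,\dots,w_nx_n$ and $2^L-\theta$. Each of their bits is a variable or a constant. We have $L^{1/h}=O(\mu(h\lambda)^{1/h})=O(\mu\lambda)$ and $\log n<\lambda^3$. So the size is $2^{O(\mu\lambda^4)}$.

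\medskip\noindent
\emph{Case 3.} $\lambda<16$.

If $n<2^{16}$, one gate of bounded size suffices. Otherwise put $h'=\lfloor(\log n)/16\rfloor$. Then $1\le h'<h$ and $16\le(\log n)/h'<32$. The previous cases, applied to $h'$, give size $n^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem:network}
For $n\ge2$ and $h\ge1$ we have $\eq(n,h)\le4n\cdot\maj(n,h)^3$.
\end{lemma}

The idea is to introduce a node for every wire. As in \cite{AM}, a fresh product $t_0$ prevents the new nodes from having adopted a product from the start.

\begin{proof}
Put $s=\maj(n,h)$ and let $\snet$ have at most $n$ nodes. The nodes with no neighbours or with only one product keep their neighbours and get threshold $1$. For every other node $i$ we remove the incoming edges. For $t\in p(i)$ consider the function
\[
f_{i,t}(x)=\Bigl[\,\sum_{j\in N(i)}w_{ji}x_j\ge\theta(i,t)\Bigr],
\]
which vanishes at $x=0$. If $f_{i,t}$ is identically $0$ for all $t\in p(i)$, we give $i$ threshold $1$ and a single new neighbour, which has product set $\{t_0\}$ and no neighbours. Then $i$ never adopts a product in either network.

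For each nonconstant $f_{i,t}$ take a circuit $C_{i,t}$ of depth at most $h$ and size at most $s$. Remove the constants, the constant gates and the unused gates, adjusting the thresholds. Now the threshold of each gate lies between $1$ and its number of incoming wires. Let $k\le s$ be the threshold of the output gate. Replace each wire entering this gate by $r=\lceil s^2/k\rceil$ copies, and change its threshold to $s^2$. Since $r\ge k$, we have $r(k-1)<s^2\le rk$, so the function is unchanged.

For each wire of $C_{i,t}$ create a node with product set $\{t,t_0\}$, and add edges as follows.
\begin{itemize}
\item If the wire leaves the variable $x_j$, its node has the single neighbour $j$ and threshold $1$.
\item If the wire leaves a gate with threshold $k'$ and $d$ incoming wires, its node has the nodes of these $d$ wires as neighbours, and threshold $k'/d$.
\item The set $N'(i)$ of neighbours of $i$ consists of the nodes of the wires that enter the output gates of the circuits $C_{i,t}$, over all $t$. The threshold of $i$ is $s^2/|N'(i)|$, which is at most $1$.
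\end{itemize}
With equal weights this defines an equitable network $\snet'$ with product independent thresholds. It has at most $2n+n|P|(s+s^3)\le4ns^3|P|$ nodes.

Let $q'$ be reachable from $\snet'$ and let $q$ be its restriction. Evaluate each $C_{i,t}$ on the input that marks the old nodes that adopted $t$ in $q$. Adoptions are permanent and the circuits are monotone. So, by induction along the circuit, no node of a wire has adopted $t_0$, and a node of a wire of $C_{i,t}$ has adopted $t$ only if the wire carries $1$. Therefore:
\begin{enumerate}[(a)]
\item an old node that can adopt $t$ in $q'$ can adopt $t$ in $q$.
\end{enumerate}
Next, starting from $q'$ we can let the nodes of all wires of $C_{i,t}$ that carry $1$ adopt $t$, if they have not yet done so. Wires leaving variables take one step, and wires leaving a gate of depth $d\le h-1$ are done after $d+1$ steps. Therefore:
\begin{enumerate}[(a)]
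\setcounter{enumi}{1}
\item an old node that can adopt $t$ in $q$ can adopt it in $\snet'$ after at most $h$ steps from $q'$ that involve only new nodes.
\end{enumerate}

Statement (b) is the delay condition. By (a), $q$ is reachable from $\snet$, and by (b) it is final whenever $q'$ is final. Conversely, take a final network of $\snet$. By (b) the adoptions leading to it can be repeated in $\snet'$, one at a time. Then continue in $\snet'$ until a final network is reached. By (a), no old node adopts a product in this continuation. So $\snet'$ is a simulation of $\snet$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemmas~\ref{lem:maj} and~\ref{lem:network}. For the lower bounds put $m=\lfloor\mu/544\rfloor$, so that $34(16m)^h\le n$. If $m\ge8$, then by Theorem~\ref{thm:lower} both quantities are at least $\frac12e^{m/8-1}$. Both are also always at least $n\ge2$. Together these two bounds give $2^{c\mu}$ for a small enough constant $c$.
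\end{proof}

The two ends of the trade-off are as follows.

\begin{corollary}\label{cor:ends}
\mbox{}
\begin{enumerate}[(i)]
\item $\eq(n,1)=2^{\Theta(n)}$.
\item If $\eq(n,h(n))$ or $\maj(n,h(n))$ is bounded by a polynomial in $n$, then
\[
h(n)\ge\frac{\log n}{\log\log n+O(1)} .
\]
\item Both are bounded by a polynomial in $n$ if for all large $n$
\[
h(n)\ge\frac{\log n}{\log\log n-4\log\log\log n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
$(i)$ The lower bound is the case $h=1$ of Theorem~\ref{thm:main}. The upper bound comes from the first transformation of \cite{AM}. For each node $i$, product $t$ and minimal set of neighbours of weight at least $\theta(i,t)$, it adds a node that can adopt $t$ once the whole set has done so. Any one such node lets $i$ adopt $t$. This has delay $1$ and adds at most $n2^n|P|$ nodes. A node for which no such set exists is treated as in Lemma~\ref{lem:network}.

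$(ii)$ A polynomial bound forces $n^{1/h}=O(\log n)$ by Theorem~\ref{thm:main}.

$(iii)$ Here $\mu\le\log n/(\log\log n)^4$ for large $n$, and hence $\mu\log^4\mu\le\log n$.
\end{proof}

\section{Conclusions and future work}

Arbitrary weights do not create new outcomes, but removing them has a price in either nodes or time. In the worst case, one extra step per adoption requires $2^{\Theta(n)}$ nodes, and polynomially many nodes require $(1+o(1))\log n/\log\log n$ extra steps. Both lower bounds already arise when a single agent weighs the free choices of the others between two products. Three questions remain.

\paragraph{The logarithmic factor}
The exponents in Theorem~\ref{thm:main} differ by a factor $O(\log^4\mu)$, which we have not optimized. For $h=1$ no such factor is present in $\eq(n,h)$. We do not know whether one is needed for $h\ge2$.

\paragraph{Unrestricted delay}
The polynomial given by our construction has a large degree. What is the smallest degree when the delay is not restricted?

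\paragraph{The number of products}
Our simulations use separate nodes for each product, as do both transformations of \cite{AM}. Sharing nodes between products is delicate, because a node that adopts one product is lost to all others. We leave open the optimal dependence on $|P|$.

\end{document}
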